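# ANALYSIS OF SHARED PRODUCTION STRATEGIES FOR THE UNCAPACITATED DYNAMIC LOT SIZE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under product aggregation, a family of similar products follows one set of production periods. We ask how much is gained if the family may keep a list of $K$ such strategies. Suppose that costs are constant over time and that, in each period, the products' values of (holding cost × demand)/(set-up cost) agree within a factor $r$. For one strategy, the best worst case ratio to a product's optimal cost is exactly $\sqrt r$. A list of $K$ interleaved strategies achieves $1+(1+1/K)(\sqrt r-1)/2$. No fixed ratio below $(1+\sqrt r)/2$ can be guaranteed unless the list is exponentially long in the horizon $T$. We find the corresponding constants for time-varying set-up and holding costs. For constant costs and a given horizon with $r\le T^2$, the best ratio for one strategy has order $\min\{\sqrt r,(r\ln T)^{1/3}\}$.

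## 1. Introduction

A materials planning system may contain thousands of products with similar demand patterns. Letting them share their production periods saves forecasting effort and simplifies the schedule. In this paper we determine the worst case cost of doing so when each product $i$ faces the problem

$$
\begin{aligned}
(\mathrm P_i)\qquad \text{Min}\ \ &\sum_{t=1}^T\,[\,s_{it}\,\delta(X_{it})+h_{it}I_{it}\,]\\
\text{s.t.}\ \ &I_{i,t-1}+X_{it}-I_{it}=d_{it},\qquad X_{it},I_{it}\ge0,\qquad t=1,\dots,T.
\end{aligned}
$$

The variables $X_{it}$ and $I_{it}$ are production and ending inventory, with $I_{i0}=0$, and $\delta(X)$ is 1 if $X>0$ and 0 otherwise. The data are:

- $s_{it}>0$, the set-up cost;
- $h_{it}\ge0$, the unit holding cost;
- $d_{it}\ge0$, the demand, with $d_{i1}>0$.

Unit production costs are taken to be constant over time and are omitted.

A *strategy* is a set $S\subseteq\{2,\dots,T\}$. A product following $S$ is produced in period 1 and in the periods of $S$, each lot covering its own demand until the next of these periods. We write $Z_i(S)$ for the resulting cost. The optimal value $Z_i^*$ of $(\mathrm P_i)$ is attained by some strategy [16].

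Bitran, Magnanti and Yanasse [3], following Manne [10], observed that products with suitably proportional data have a common optimal strategy. For constant costs, they bounded the error incurred when proportionality fails and all products follow the strategy of one aggregate product. Their bounds are additive, or are normalized by a cost that can grow quadratically in $T$. Time-varying costs were left open.

Their scheme invites a further question. If one strategy is too crude for a family, how much better can we do with two, or ten, or a thousand? We say that a list of strategies has *guarantee* $\rho$ if each product $i$ has $Z_i(S)\le\rho Z_i^*$ for some $S$ on the list. To measure similarity, we say that a family has *spread* $(u,r)$, with $u,r\ge1$, if there are a reference product $(s_t,h_t,d_t)$ and factors $\lambda_i>0$ such that

$$
s_t\le\lambda_is_{it}\le u\,s_t,\qquad h_td_b\le\lambda_ih_{it}d_{ib}\le r\,h_td_b\quad(t<b).\tag{1.1}
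$$

With constant costs we can take $u=1$, and $r$ is then the largest factor by which two of the numbers $h_id_{it}/s_i$ differ in one period $t\ge2$. The proportionality conditions of [3] give $r=1$.

The answer is governed by two constants:

$$
\rho_1=\max\{u,\sqrt{ur}\},\qquad
\rho^*=\begin{cases}u&\text{if } r\le u,\\[2pt] \dfrac{u(r-1)}{2\sqrt{ur}-u-1}&\text{if } r>u.\end{cases}\tag{1.2}
$$

Over all horizons and all families of spread $(u,r)$, the best guarantee for one strategy is $\rho_1$. With $K$ strategies we obtain $\rho^*+(\rho^*-1)/K$. Any fixed guarantee below $\rho^*$ requires exponentially many strategies in the worst case.

For $u=1$, the constants are $\sqrt r$ and $(1+\sqrt r)/2$. A short list therefore removes nearly half of the worst case error, and the other half resists every list of subexponential length. For instance, products with equal constant costs and demands within 20% of a common forecast have $r=1.5$. The worst case error is then 22.5% with one strategy, at most 15% with three, and still 11.2% with any subexponential number.

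The closest earlier results concern narrower settings or other criteria. In the static economic order quantity model, a parameter known within a factor $r$ gives the minimax ratio $(r^{1/4}+r^{-1/4})/2$; see Lowe and Schwarz [9] and Dobson [5]. This is an error of only 0.5% when $r=1.5$. For dynamic demand, Richter [13] and van Hoesel and Wagelmans [15] compute the parameter ranges in which a plan stays exactly optimal. Lists of solutions fixed in advance are studied in robust optimization [2], [4], mainly for worst case cost, and randomized solutions are studied for additive regret in [11]. We know of no earlier tight relative bounds for shared lot size strategies.

Section two constructs the list and analyzes it. Section three gives the lower bounds, and shows that $\rho^*$ is also the exact worst case ratio for the total cost of a family under one strategy. Section four extends the bound $\rho_1$ to facilities in series and treats a fixed horizon with constant costs. The last section lists what remains open.

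## 2. Analysis of an Interleaving Procedure

Multiplying all costs of a product by a constant does not affect its cost ratios, so we take $\lambda_i=1$. For each interval $J=[a,b]$ of periods with $2\le a\le b\le T$, define the weights

$$
\mu_i(J)=h_{i,a-1}d_{ib},\qquad \mu(J)=h_{a-1}d_b .
$$

By (1.1), $\mu\le\mu_i\le r\mu$. The demand of period $b$ is carried from period $a-1$ into period $a$ exactly when $S$ misses $[a,b]$. Hence

$$
Z_i(S)=s_{i1}+\sum_{t\in S}s_{it}+\sum_{J:\,J\cap S=\emptyset}\mu_i(J).\tag{2.1}
$$

This covering form of the problem is standard [12]. It charges for a set-up even if the lot is empty. That convention leaves $Z_i^*$ unchanged and is harmless in upper bounds. In our lower bounds we count only nonempty lots.

### The Procedure

Let $\rho_K$ be the smallest $\rho\ge u$ satisfying

$$
(K\rho-uj)(K\rho-K+j+1)\ \ge\ ur\,(K-j)(j+1),\qquad j=0,\dots,K-1.\tag{2.2}
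$$

For $K=1$ this agrees with (1.2). Define

$$
g_j=\frac1u\Big(1+\frac{K(\rho_K-1)}{j+1}\Big),\qquad j=0,\dots,K-1 .
$$

Then $g_0\ge\dots\ge g_{K-1}>0$, and (2.2) at $\rho=\rho_K$ reads

$$
g_j\,(\rho_K-uj/K)\ \ge\ r\,(1-j/K).\tag{2.3}
$$

We choose the set-ups of all $K$ strategies at once. Let $y_t$ be the number placed in period $t$, and let $y(J)=\sum_{t\in J}y_t$. Consider

$$
\begin{aligned}
(\mathrm C)\qquad\text{Min}\ \ &\sum_{t=2}^Ts_ty_t+\sum_J\mu(J)\sum_{j=0}^{K-1}g_jz_{Jj}\\
\text{s.t.}\ \ &y(J)+\sum_{j=0}^{K-1}z_{Jj}\ge K\quad\text{for all }J,\qquad y\ge0,\quad 0\le z\le1 .
\end{aligned}
$$

The constraint matrix consists of an interval matrix and unit columns. It is totally unimodular, so (C) has an integer optimal solution.

**Interleaving procedure:**

*Step 1:* Find an integer optimal solution of (C).

*Step 2:* Write down the periods in increasing order, repeating period $t$ exactly $y_t$ times.

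*Step 3:* Deal the entries cyclically to strategies $S_1,\dots,S_K$.

The procedure uses only the reference product and the numbers $u$, $r$ and $K$. It needs no forecast for any individual product. For $K=1$, problem (C) is the lot size problem of the reference product with its demands multiplied by $\rho_1/u$.

Step 3 is the usual decomposition for interval matrices (compare [1]). The device of optimizing a reweighted objective to improve a guarantee is familiar from non-oblivious local search [7].

**Lemma 2.1 (Interleaving):** Exactly $\min\{y(J),K\}$ of the strategies meet the interval $J$.

*Proof:* The entries lying in $J$ are consecutive in the sequence of Step 2, and there are $y(J)$ of them. ▨

**Lemma 2.2:** There are prices $\alpha_J\ge0$ with the following properties.

(i) $\sum_{J\ni t}\alpha_J\le s_t$ for $t=2,\dots,T$, with equality if $y_t>0$.

(ii) If $y(J)=j<K$, then $\alpha_J\ge g_j\,\mu(J)$.

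(iii) If $y(J)=j$ with $1\le j\le K$, then $\alpha_J\le g_{j-1}\,\mu(J)$.

(iv) If $y(J)>K$, then $\alpha_J=0$.

*Proof:* Since the $g_j$ are nonincreasing, we may take $z_{Jj}=1$ for $j\ge y(J)$ and $z_{Jj}=0$ otherwise. Let $\alpha_J$ be optimal dual multipliers of the covering constraints. Dual feasibility and complementary slackness for $y_t$ give (i). The reduced cost of $z_{Jj}$ is $g_j\mu(J)-\alpha_J$. It is nonpositive when $z_{Jj}=1$ and nonnegative when $z_{Jj}=0$, which gives (ii) and (iii). In case (iv) the constraint is slack. ▨

**Proposition 2.1:** For every product $i$ in a family of spread $(u,r)$,

$$
\frac1K\sum_{l=1}^KZ_i(S_l)\ \le\ \rho_KZ_i^* .
$$

In particular, the list has guarantee $\rho_K$.

*Proof:* We first bound the optimum from below. For any strategy $S$, property (i) and $s_t\le s_{it}$ give

$$
\sum_J\min\{\alpha_J,\mu_i(J)\}\le\sum_{t\in S}\sum_{J\ni t}\alpha_J+\sum_{J\cap S=\emptyset}\mu_i(J)\le Z_i(S)-s_{i1}.
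$$

Therefore,

$$
Z_i^*\ \ge\ s_{i1}+\sum_J\min\{\alpha_J,\mu_i(J)\}.\tag{2.4}
$$

Let $q_J=\min\{y(J),K\}/K$. By (i) and (iv),

$$
\sum_ts_ty_t=\sum_Jy(J)\,\alpha_J=K\sum_Jq_J\alpha_J.
$$

Lemma 2.1 and $s_{it}\le us_t$ now imply

$$
\frac1K\sum_lZ_i(S_l)\ \le\ s_{i1}+\sum_J\big[\,uq_J\alpha_J+(1-q_J)\mu_i(J)\,\big].\tag{2.5}
$$

It suffices to show that each bracket is at most $\rho_K\mu_i(J)$ and also at most $\rho_K\alpha_J$. If $y(J)>K$, the bracket is zero. Otherwise let $j=y(J)$, so that $q_J=j/K$.

The first bound is clear for $j=0$. For $j\ge1$, property (iii) gives

$$
uq_J\alpha_J\le uq_Jg_{j-1}\mu(J)=(\rho_K-1+q_J)\,\mu(J)\le(\rho_K-1+q_J)\,\mu_i(J),
$$

as required.

The second bound holds for $j=K$ because $u\le\rho_K$. For $j<K$, inequality (2.3) and property (ii) give

$$
(1-q_J)\mu_i(J)\le(1-q_J)\,r\mu(J)\le(\rho_K-uq_J)\,g_j\mu(J)\le(\rho_K-uq_J)\,\alpha_J .
$$

Comparing (2.4) with (2.5) completes the proof. ▨

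### A Closed Form Bound

**Proposition 2.2:** $\rho_K\le\rho^*+(\rho^*-1)/K$.

*Proof:* We first check that $\rho^*\ge u$ and

$$
\rho^*+\sqrt{(\rho^*-u)(\rho^*-1)}\ \ge\ \sqrt{ur}.\tag{2.6}
$$

This is immediate if $r\le u$. Otherwise put $x=\sqrt{ur}$ and $\Delta=2x-u-1>0$. Then $\rho^*-u=(x-u)^2/\Delta$ and $\rho^*-1=(x-1)^2/\Delta$, and (2.6) holds with equality.

Let $A=\rho^*/u-1$ and $B=\rho^*-1$. For $v,w>0$ with $v+w=1$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\Big(1+\frac Aw\Big)\Big(1+\frac Bv\Big)&=1+\frac{A(1+B)}w+\frac{B(1+A)}v\\
&\ge1+\Big(\sqrt{A(1+B)}+\sqrt{B(1+A)}\Big)^2\\
&=\Big(\sqrt{AB}+\sqrt{(1+A)(1+B)}\Big)^2\ \ge\ r .
\end{aligned}\tag{2.7}
$$

The last step is (2.6).

Now let $\rho=\rho^*+(\rho^*-1)/K$ and $\kappa=1+1/K$. Then $\rho-1=\kappa B$ and $\rho/u-1\ge\kappa A$. Inequality (2.2) can be written

$$
\Big(1+\frac{K(\rho/u-1)}{K-j}\Big)\Big(1+\frac{K(\rho-1)}{j+1}\Big)\ge r.
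$$

It follows from (2.7) with $w=(K-j)/(K+1)$ and $v=(j+1)/(K+1)$. ▨

**Corollary 2.1:** If $u=1$, and in particular for constant costs, the procedure has guarantee

$$
1+\Big(1+\frac1K\Big)\frac{\sqrt r-1}2 .
$$

For $K=1$, the guarantee $\sqrt r$ is attained by any optimal strategy of the aggregate product with demands $\sqrt r\,d_t$.

## 3. Lengthening the List

Suppose that costs are constant and demands are exactly proportional. We can then sort the products by their ratios $h_id_{it}/s_i$ into $K$ groups of spread $(1,r^{1/K})$. Corollary 2.1 gives the guarantee $r^{1/(2K)}$, which tends to 1. In this section we show that, without proportionality, the improvement stops at $\rho^*$.

### 3.1 A family of examples

Fix an integer $n\ge2$ and a number $\theta>0$. All holding costs equal 1. Divide the horizon into as many blocks of $n^{2n}+1$ periods as will fit, and number the periods of each block from 0. Put $\tau_k=n^{2k}$.

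Each block contains $n$ *orders*. Order $k$, for $k=1,\dots,n$, falls in period $\tau_k$ of the block and has the *window* $(\tau_{k-1},\tau_k]$. The first period of the horizon has demand 1, and there is no other demand apart from the orders. Let $N$ be the total number of orders.

A product is specified by two choices for each order:

a) the order has size $m\theta/\tau_k$, and is either *low* ($m=1$) or *high* ($m=r$);

b) one of the last $n$ periods of its window is *cheap*, with set-up cost 1.

Every other period has set-up cost $u$. The family of all such products has spread $(u,r)$. If $u=1$, its costs are constant.

Given a strategy $S$ and a product, assign a charge $Y$ to each order. If $S$ meets the window, $Y$ is the set-up cost of the last period of $S$ in the window; that lot contains the order and is nonempty. If $S$ misses the window, let $Y=(1-1/n)m\theta$. In this case the order is held for at least $\tau_k-\tau_{k-1}$ periods, which costs at least $Y$. Different orders are charged for different costs, so

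$$
Z(S)\ \ge\ \sum Y .\tag{3.1}
$$

Let $C=1$ for a high order and $C=\theta$ for a low one. Consider producing at the start of each block and in the cheap period of each high order. The block starts cost $uN/n$ in total. A low order has holding cost at most $\theta$. A high order has set-up cost 1 and holding cost at most $nr\theta/\tau_k\le r\theta/n$. Hence,

$$
Z^*\ \le\ \sum C+N(u+r\theta)/n .\tag{3.2}
$$

### 3.2 Lists of subexponential length

**Proposition 3.1:** Fix $u,r\ge1$ and $1\le\rho<\rho^*$. There is a constant $c>0$ such that, for all sufficiently large $T$, some family of spread $(u,r)$ has no list with guarantee $\rho$ and fewer than $e^{cT}$ strategies. The family has constant holding costs and, if $u=1$, constant set-up costs.

*Proof:* Let $x=\min\{r,\sqrt{ur}\}$ and $\theta=u/x$. Let $p=(x-1)/(r-1)$, or $p=1$ if $r=1$. Draw a product from the family of subsection 3.1 at random. Each order is high with probability $p$, each cheap period is uniform among its $n$ candidates, and all choices are independent.

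Fix a strategy $S$. If $S$ meets a window, the set-up being charged is cheap with probability at most $1/n$. If $S$ misses it, we use $\mathbb E[m]\,\theta=x\theta=u$. In both cases,

$$
\mathbb EY\ge(1-1/n)\,u .
$$

We also have $\mathbb EC=p+(1-p)\theta=u/\rho^*$. For $r\le u$ this holds because $p=1$. For $r>u$ it follows from

$$
p+(1-p)\theta=\frac{(x-1)+(r-x)u/x}{r-1}=\frac{2x-1-u}{r-1}.
$$

By (3.1) and (3.2), $Z(S)-\rho Z^*$ is at least the sum, over the orders, of the variables

$$
V=Y-\rho C-\rho(u+r\theta)/n .
$$

These variables are independent, and they are bounded in terms of $u$ and $r$. Since $\rho<\rho^*$, we can fix $n$ so large that

$$
\mathbb EV\ \ge\ \varepsilon:=u(1-\rho/\rho^*)/2>0\tag{3.3}
$$

for every order and every $S$. Hoeffding's inequality [6] then gives $\Pr\{Z(S)\le\rho Z^*\}\le e^{-c'N}$, with $c'>0$ independent of $S$ and $T$.

A list with guarantee $\rho$ serves every product, so it contains at least $e^{c'N}$ strategies. Finally, $N=n\lfloor T/(n^{2n}+1)\rfloor$ grows linearly in $T$. ▨

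### 3.3 Tightness for each K

Proposition 2.1 bounds the average cost over the list. It therefore applies, in expectation, even when products are assigned to the $K$ strategies uniformly at random. In this form it is tight for every $K$.

**Proposition 3.2:** Fix $u,r,K$ and $1\le\rho<\rho_K$. There is a family of spread $(u,r)$ in which, for any $K$ strategies, some product has average cost greater than $\rho Z^*$. If $u=1$, its costs are constant. In particular, $\rho_1$ is the best possible guarantee for one strategy.

*Proof:* If $\rho_K=u$, then $\rho<\rho^*$ and Proposition 3.1 applies. Otherwise (2.3) is an equality for some $j$. Use one block with $n>K$ and $\theta=1/g_j$. The definition of $g_j$ and the equality in (2.3) give

$$
u\,\frac{j+1}K+\Big(1-\frac{j+1}K\Big)\theta=\rho_K\theta,\qquad
u\,\frac jK+\Big(1-\frac jK\Big)r\theta=\rho_K .\tag{3.4}
$$

Since $\rho_K\ge u\ge1$, these equations imply $\theta\le u\le r\theta$.

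Given $K$ strategies, choose the product as follows. In each window, make cheap a period that is not the last set-up in that window for any of the strategies. This is possible because $n>K$. Make the order high if at most $j$ strategies meet its window, and low otherwise.

If a fraction $q$ of the strategies meet the window, the average of $Y$ is at least

$$
(1-1/n)\,[\,qu+(1-q)m\theta\,].
$$

For a high order, the bracket is nonincreasing in $q$, and $q\le j/K$. For a low order, it is nondecreasing in $q$, and $q\ge(j+1)/K$. By (3.4), the bracket is at least $\rho_KC$ in both cases.

Thus the average cost is at least $(1-1/n)\rho_K\sum C$, while $Z^*\le\sum C+u+r\theta$ by (3.2). Since $\sum C\ge n\min\{1,\theta\}$, the ratio exceeds $\rho$ for large $n$. ▨

### 3.4 The total cost of a family

The constant $\rho^*$ also measures the loss from aggregation when only the total cost matters.

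**Corollary 3.1:** Every finite family of spread $(u,r)$ satisfies

$$
\min_S\sum_iZ_i(S)\ \le\ \rho^*\sum_iZ_i^*,
$$

and no smaller constant is valid. With constant costs, the minimum is attained by an optimal strategy of the aggregate product with set-up cost $\sum_is_i$, holding cost 1 and demands $\sum_ih_id_{it}$, and the tight constant is $(1+\sqrt r)/2$.

*Proof:* Sum the inequality of Proposition 2.1 over the products, each in its original cost scale. Some $S_l$ has total cost at most $\rho_K\sum_iZ_i^*$. Now let $K\to\infty$ and use Proposition 2.2. The description of the minimizer follows from (2.1).

For tightness, take the products in the proof of Proposition 3.1 that have positive probability, and multiply the costs of each by its probability. This does not change the spread. By (3.3), every $S$ has $\sum_i[Z_i(S)-\rho Z_i^*]\ge\varepsilon N>0$. ▨

## 4. Aggregation with One Strategy

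### 4.1 Facilities in series

Consider the serial model of [3, section 3], with facilities $1,\dots,M$, the last of which faces the demand. Assume that costs are constant over time and that holding costs do not decrease from one facility to the next.

Love [8] showed that this model has an optimal plan given by a *nested* strategy $S^1\subseteq\dots\subseteq S^M$. Its cost is a sum of $M$ expressions of the form (2.1), one for each facility. In each expression the holding cost is the *echelon* cost, that is, the increase over the preceding facility's holding cost.

We say that a family has spread $(u,r)$ if (1.1) holds at every facility for the set-up and echelon costs, with a single factor $\lambda_i$ for each product.

**Proposition 4.1:** Under these assumptions, a best nested strategy for the reference product, with its demands multiplied by $a=\rho_1/u$, has guarantee $\rho_1$ for every $M$.

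*Proof:* Let $A$ be this strategy and let $O$ be an optimal nested strategy for product $i$. Write $\sigma(A)$ and $\sigma(O)$ for their reference set-up costs after period 1. Summing over facilities, define:

- $D$, the reference weight of the intervals missed by $A$ and met by $O$;
- $E$, the reference weight of the intervals missed by $O$ and met by $A$;
- $W$, the cost to product $i$ of the first-period set-ups and of the intervals missed by both.

Then

$$
Z_i(A)\le u\,\sigma(A)+rD+W,\qquad Z_i^*\ge\sigma(O)+E+W .
$$

The union of $A$ and $O$, taken facility by facility, is nested. Comparing $A$ with this union, and then with $O$, gives

$$
aD\le\sigma(O),\qquad \sigma(A)+aD\le\sigma(O)+aE.\tag{4.1}
$$

The second inequality implies

$$
u\,\sigma(A)+rD\le u\,\sigma(O)+\rho_1E+(r-\rho_1)D .
$$

If $r\le u$, the last term is nonpositive. If $r>u$, it is at most $(r-\rho_1)\sigma(O)/a=(\rho_1-u)\sigma(O)$. In both cases $Z_i(A)\le\rho_1Z_i^*$. ▨

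### 4.2 Fixing the planning horizon

We return to one facility. The examples of section three have long horizons. We now show that, for constant costs and large $r$, they must: the ratio has order $\sqrt r$ only when $\ln T$ is at least of order $\sqrt r$. A logarithm of similar origin appears in the holding cost bound of van den Heuvel and Wagelmans [14].

Let $R(T,r)$ be the best guarantee that one strategy can achieve for every family with $T$ periods, constant costs and spread $(1,r)$.

**Proposition 4.2:** Let $T\ge2$ and $\Lambda=1+\ln T$. Then

$$
R(T,r)\le\min\Big\{\sqrt r,\ 2+\tfrac32(r\Lambda)^{1/3}\Big\}.
$$

If $r\le T^2$, then $R(T,r)\ge c\min\{\sqrt r,(r\Lambda)^{1/3}\}$ for an absolute constant $c>0$.

*Proof:* **Upper bound.** By Corollary 2.1 we may assume $\Lambda<\sqrt r$. Normalize all set-up and holding costs to 1, so that $d_t\le d_{it}\le rd_t$ for $t\ge2$. Put $a=(r^2/\Lambda)^{1/3}$, and note that $a\le r$. Let $A$ be optimal for the demands $ad_t$, and let $O$ be optimal for product $i$.

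The first inequality in (4.1) holds for this value of $a$ as well. The intervals missed by $A$ and met by $O$ therefore cost product $i$ at most $(r/a)|O|$. All other intervals missed by $A$ are also missed by $O$. Hence the holding cost of $A$ is at most $(r/a)Z_i^*$.

To count the set-ups of $A$, take one lot of $O$. Let $t_1<\dots<t_n$ be the production periods of $A$ that lie within it, including period 1 if present. For $2\le j\le n-1$, let $Q_j$ be the reference demand in $[t_j,t_{j+1})$. Deleting $t_j$ does not improve $A$, so

$$
a\,(t_j-t_{j-1})\,Q_j\ge1 .
$$

Strategy $O$ holds this demand for at least $t_j-t_1$ periods. Moreover,

$$
\sum_{j=2}^{n-1}\frac{t_j-t_{j-1}}{t_j-t_1}\le\Lambda,
$$

since the first term is 1 and each later term is at most $\ln[(t_j-t_1)/(t_{j-1}-t_1)]$. For $n\ge3$, the Cauchy–Schwarz inequality shows that the cost $\gamma$ of this lot satisfies

$$
\gamma\ \ge\ 1+\frac1a\sum_{j=2}^{n-1}\frac{t_j-t_1}{t_j-t_{j-1}}\ \ge\ 1+\frac{(n-2)^2}{a\Lambda}\ \ge\ \frac{2(n-2)}{\sqrt{a\Lambda}} .
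$$

As $\gamma\ge1$, we have $n\le(2+\tfrac12\sqrt{a\Lambda})\,\gamma$ for every $n$. Summing over the lots of $O$ and adding the holding cost,

$$
Z_i(A)\le\Big(2+\tfrac12\sqrt{a\Lambda}+\frac ra\Big)Z_i^*=\Big(2+\tfrac32(r\Lambda)^{1/3}\Big)Z_i^* .
$$

**Lower bound.** If $T<2^{12}$, then $r$ is bounded and $R\ge1$ suffices. Otherwise let

$$
g=\min\big\{\lfloor\tfrac13\log_2T\rfloor-3,\ \lfloor\sqrt r\rfloor\big\},\qquad p=4\big\lceil(r/g^2)^{1/3}\big\rceil,\qquad k=gp .
$$

Then $g\ge1$, $\,2^gp\le T$, and $4(rg)^{1/3}\le k\le8(rg)^{1/3}$.

Number the periods from 0, and let all set-up and holding costs equal 1. The first product has demand 1 in period 0 and $g$ groups of $p$ orders. For $l=0,\dots,g-1$, the orders of group $l$ fall in periods $2^l(p+j)$, $j=0,\dots,p-1$, and each has size $2^{-l}/(gp^2)$. The second product has $r$ times these demands.

Producing only in period 0 shows that $Z_1^*\le3$. Producing separately for every order shows that $Z_2^*\le k+1\le2k$.

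Suppose a strategy has $n$ nonempty lots after the first. If $n\ge k/4$, its ratio for the first product is at least $k/12$.

If $n<k/4$, the boundaries of lots and groups split the $k$ orders into at most $n+g\le k/2$ runs. An order of group $l$ that is not first in its run is held for at least $2^l$ periods. It costs the second product at least $r/(gp^2)$. There are at least $k/2$ such orders, so the ratio for the second product is at least $r/(4gp^2)=rg/(4k^2)$.

In either case the ratio is at least $(rg)^{1/3}/256$. Since $g$ is at least a constant multiple of $\min\{\Lambda,\sqrt r\}$, the result follows. ▨

## 5. Conclusions and Topics for Further Research

For families of spread $(u,r)$, we have found the exact worst case cost of sharing one strategy, both product by product and in total. We have also found the exact limit of what a list of subexponential length can achieve. When $u=1$, such a list can remove up to half of the worst case relative error and no more, and $K$ interleaved strategies come within a factor $1+1/K$ of the remaining error.

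Several questions remain. Proposition 3.2 settles the average cost of $K$ strategies. When each product takes the best strategy on the list and $K\ge2$, we have shown only that the optimal guarantee lies between $\rho^*$ and $\rho_K$. The rate at which it approaches $\rho^*$ is open. For facilities in series we have treated only one strategy, because the interleaving procedure does not enforce nesting. Production costs that reward producing early are also outside our analysis.
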